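# NORM CONVERGENCE OF THE LAGRANGE MULTIPLIERS IN FIRST ORDER METHODS FOR IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual iterates of the Uzawa algorithm and of the first order augmented Lagrangian method for isotropic total variation denoising are studied in function space, where the multiplier is in general not unique. For data in $L^2$, in every dimension and under the usual conditions on the parameters, they are shown to converge in the $L^2$ norm, and not only weakly. In the presence of a quadratic regularization term the same is proved for FISTA and for the alternating direction method. The proofs rest on a stability theorem for bounded vector fields whose divergence approaches a measure. For each of the first two methods, with the quadratic term and in the plane, a datum in $H^{-1}$ is constructed for which norm convergence fails.

**Résumé.** On étudie les itérés duaux de l'algorithme d'Uzawa et de la méthode de lagrangien augmenté pour le débruitage par variation totale isotrope. Pour des données dans $L^2$, et sous les conditions usuelles sur les paramètres, on démontre leur convergence forte. On montre que celle-ci peut être en défaut pour des données dans $H^{-1}$.

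## 1. Introduction

This paper concerns the dual variable in Lagrangian methods for total variation denoising. We show that the multipliers generated by the standard first order methods converge in norm when the data are square integrable, and that they need not do so for rougher data.

Let $\Omega\subset\mathbb R^d$ be bounded and open, let $z\in L^2(\Omega)$ be a noisy image, and let $g>0$, $\mu\ge0$. Ito and Kunisch [13] consider the problem

$$\min\int_\Omega\Big(\frac\mu2|\nabla u|^2+g|\nabla u|+\frac12|u-z|^2\Big)dx\quad\text{over }u\in H_0^1(\Omega).\tag{1.1}$$

For $\mu=0$, after relaxation to $BV$, this is the model of [18]. For $\mu>0$ it also describes a time step of Bingham flow in a pipe [10], and its solution $\bar u$ is characterized by the existence of a multiplier $\lambda$ with

$$-\mu\Delta\bar u+\bar u-g\operatorname{div}\lambda=z,\qquad|\lambda|\le1,\qquad\lambda\cdot\nabla\bar u=|\nabla\bar u|.\tag{1.2}$$

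On the active set $\{\nabla\bar u=0\}$ these conditions do not determine $\lambda$. The strategy of [13], which is analyzed there after discretization, nevertheless predicts the active set from pointwise values of a dual iterate, as $\{|\lambda_k+c\nabla u_k|\le1\}$. Such a test is not stable under weak convergence. This leads to our question: *do the dual iterates of the first order methods in [13] converge in norm?*

The classical theory [9, 10, 14, 17] gives norm convergence of $u_k$ and weak convergence of $\lambda_k$. In [20] FISTA [3] is applied to a dual formulation of viscoplastic flow. Convergence of the iterates of Nesterov's method was proved in [15] and [4], and the latter covers FISTA in the weak topology of a Hilbert space. No abstract argument can replace weak by strong convergence, as the examples of Güler [11] and Hundal [12] show. The familiar sufficient conditions, such as evenness, compactness or an interior point of the solution set [7, 17], are in general violated here. We know of no earlier result on norm convergence of $\lambda_k$ on the active set for $d\ge2$.

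In Section 2 we prove that fields with values in the unit ball, whose divergences converge in $H^{-1}$ to a measure $f$, approach in norm the set of such fields with divergence exactly $f$. In the terminology of [2] this is a regularity property of a pair of convex sets.

Section 3 is devoted to algorithms, for $z\in L^2(\Omega)$. Norm convergence is proved for the Uzawa algorithm with $0<c<2\mu/g$, and for the augmented Lagrangian method with any $c>0$ and $\mu\ge0$. For $\mu>0$ we also treat FISTA and the alternating direction method.

In Section 4 we take $d=2$ and $\mu>0$ and show that each of the first two methods fails to converge in norm for some $z\in H^{-1}(\Omega)$. All results concern scalar images and the isotropic total variation. No rate of convergence is claimed.

## 2. Dual problem and stability of the set of multipliers

Let $H=L^2(\Omega)^d$. We write $(\cdot,\cdot)$, $\|\cdot\|$ and $\operatorname{dist}$ for the inner product, norm and distance of $L^2$, and $|E|$ for Lebesgue measure. The space $H^{-1}$ is the dual of $H_0^1(\Omega)$ with the full $H^1$ norm. We put

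$$\mathcal C=\{\lambda\in H:|\lambda|\le1\text{ a.e.}\},\qquad\mathcal M(f)=\{\lambda\in\mathcal C:\operatorname{div}\lambda=f\}.$$

The projection onto $\mathcal C$ is $P\lambda=\lambda/\max(1,|\lambda|)$.

### 2.1. Lagrange multipliers

Let $\|v\|_\mu^2=\mu\|\nabla v\|^2+\|v\|^2$. For $\mu>0$ let $u(\lambda)\in H_0^1(\Omega)$ solve $-\mu\Delta u+u=z+g\operatorname{div}\lambda$. In this case $z\in H^{-1}$ is allowed. For $\mu=0$ let $u(\lambda)=z+g\operatorname{div}\lambda$, with $\|u(\lambda)\|_0=\infty$ unless $u(\lambda)\in L^2(\Omega)$. The dual problem is

$$\min\ \Phi(\lambda)=\frac1{2g}\|u(\lambda)\|_\mu^2\quad\text{over }\lambda\in\mathcal C.\tag{2.1}$$

It has solutions, by weak compactness. Since $u(\cdot)$ is affine, they all have the same $\bar u=u(\lambda)$ and the same divergence $f$. Thus the solution set is $\mathcal M=\mathcal M(f)$, and for $\lambda\in\mathcal C$

$$\|u(\lambda)-\bar u\|_\mu^2\le2g(\Phi(\lambda)-\min\Phi),\qquad\|\operatorname{div}\lambda-f\|_{H^{-1}}\le C\|u(\lambda)-\bar u\|_\mu.\tag{2.2}$$

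For $\mu>0$ we have $\Phi'(\lambda)=-\nabla u(\lambda)$, so that $\mathcal M$ is the set of multipliers in (1.2). The Hessian $S=-g\nabla(I-\mu\Delta)^{-1}\operatorname{div}$ is selfadjoint and satisfies

$$0\le S\le\frac g\mu,\qquad(S(\lambda-\sigma),\lambda-\sigma)=\frac1g\|u(\lambda)-u(\sigma)\|_\mu^2.\tag{2.3}$$

The regularity of $z$ enters only through the following classical fact, cf. [6].

**Lemma 2.1.** *If $z\in L^2(\Omega)$, then $f\in L^2_{loc}(\Omega)$.*

*Proof.* For $\mu=0$ we have $gf=\bar u-z$. Let $\mu>0$, $\lambda\in\mathcal M$ and $s=\mu\nabla\bar u+g\lambda$, so that $\operatorname{div}s=\bar u-z$. Fix $\eta\in C_c^\infty(\Omega)$, and for small $h\in\mathbb R^d$ put $D_hv=v(\cdot+h)-v$. Testing with $D_{-h}(\eta^2D_h\bar u)$ gives

$$\int\eta^2D_hs\cdot D_h\nabla\bar u=-\int s\cdot D_{-h}(D_h\bar u\,\nabla\eta^2)-\int(\bar u-z)D_{-h}(\eta^2D_h\bar u).$$

By (1.2), $D_h\lambda\cdot D_h\nabla\bar u\ge0$. Using $\|D_{\pm h}v\|\le|h|\|\nabla v\|$, we find that $Y=\|\eta D_h\nabla\bar u\|$ satisfies $\mu Y^2\le C|h|(Y+|h|)$. Hence $\bar u\in H^2_{loc}(\Omega)$, and the claim follows from (1.2). $\square$

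### 2.2. Truncation of test functions

Let $\lambda\in\mathcal C$ be a field whose divergence $f$ is a locally finite signed measure on $\Omega$. We set

$$G=\{x:|\lambda(x)|<1\},\qquad e(p)=|p|-\lambda(x)\cdot p.$$

The function $e$ is sublinear in $p$, and $0\le e(p)\le2|p|$.

A bound on $\int e(\nabla\phi)$ does not bound $\phi$. The next lemma shows, however, that on most of $G$ the values of $\phi$ lie in a set of bounded length. The relation between Lebesgue points of $\lambda$ and sets calibrated by $\lambda$ is studied in [8], and the proof uses a related blow-up.

**Lemma 2.2.** *For every $\varepsilon>0$ there is $L>0$ with the following property. If $\phi\in C^\infty(\Omega)$ and $\int_\Omega e(\nabla\phi)\le2|\Omega|$, then there is $h\in C^\infty(\mathbb R)$ such that*

$$0\le h\le L,\qquad0\le h'\le1,\qquad|\{x\in G:h'(\phi(x))\ne1\}|\le\varepsilon.$$

*Proof.* Almost every $x_0\in G$ is a Lebesgue point of $\lambda$ at which $|f|(B(x_0,r))=O(r^d)$. Fix such a point and put $a=\lambda(x_0)$, $\delta=1-|a|>0$, $B=B(x_0,r)$ and $2B=B(x_0,2r)\Subset\Omega$. Let $m$ be a median of $\phi$ on $B$. For $T>0$ put

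$$\chi=\max(-1,\min(1,(\phi-m)/T)).$$

Choose $\eta\in C_c^\infty(2B)$ with $0\le\eta\le1$, $\eta=1$ on $B$ and $|\nabla\eta|\le2/r$. We have $\delta|p|\le e(p)+(\lambda-a)\cdot p$ and $e(\nabla\chi)\le e(\nabla\phi)/T$. An integration by parts therefore gives

$$\delta\int_B|\nabla\chi|\le\int\eta\,e(\nabla\chi)+\int\eta(\lambda-a)\cdot\nabla\chi\le\frac{2|\Omega|}T+\frac2r\int_{2B}|\lambda-a|+|f|(2B).$$

The last two terms are $o(r^{d-1})$ and do not depend on $\phi$. Zero is a median of $\chi$ on $B$, so Poincaré's inequality yields

$$|\{x\in B:|\phi-m|\ge T\}|\le\int_B|\chi|\le C_d\,r\int_B|\nabla\chi|\le\frac{2C_d|\Omega|r}{\delta T}+o(r^d).$$

For every sufficiently small $r$ there is thus a $T$, independent of $\phi$, for which the left side is at most $\varepsilon|B|/(2|\Omega|)$.

By Vitali's theorem, finitely many disjoint balls $B_i$ of this kind cover $G$ up to measure $\varepsilon/2$. Let $T_i$ and $m_i$ be the corresponding numbers, and put $L=1+\sum_i(2T_i+1)$. Choose $h'$ smooth with values in $[0,1]$, equal to one on $\bigcup_i[m_i-T_i,m_i+T_i]$ and with integral at most $L$. Then $h(t)=\int_{-\infty}^th'$ has the required properties. $\square$

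We also need a Lipschitz truncation in the sense of [1] that almost preserves the total variation. Truncations with sharp constants are due to Müller [16] and, for the total variation, to Breit, Diening and Gmeineder [5]. We include a short proof of the version used below.

**Lemma 2.3.** *Let $v\in C_c^1(\mathbb R^d)$, $t>0$ and $0<\theta\le\frac12$. There are an open set $E$ and a Lipschitz function $\psi$, equal to $v$ outside $E$, such that*

$$|E|\le\frac{C_d}t\int|\nabla v|,\qquad|\nabla\psi|\le2(2/\theta)^dt,\qquad\int|\nabla\psi|\le(1+4\theta)\int|\nabla v|.$$

*For $x\in E$, the value $\psi(x)$ is the mean of $v$ over a ball with centre $x$ and radius at most $C_d|E|^{1/d}$.*

*Proof.* Let $E$ be the set where the centred maximal function of $|\nabla v|$ exceeds $t$. The bound on $|E|$ is the Hardy–Littlewood inequality. Let $r(x)$ be the distance from $x$ to $\mathbb R^d\setminus E$, so that $r\le C_d|E|^{1/d}$. With $B_1$ the unit ball, put

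$$\psi(x)=\frac1{|B_1|}\int_{B_1}v(x+\theta r(x)y)\,dy.$$

Then $\psi$ is Lipschitz, and almost everywhere

$$|\nabla\psi(x)|\le\frac{1+\theta}{|B_1|}\int_{B_1}|\nabla v(x+\theta r(x)y)|\,dy.\tag{2.4}$$

Outside $E$ the right side is at most $2t$. For $x\in E$, the ball $B(x,\theta r(x))$ lies in a ball of radius $2r(x)$ centred outside $E$. This gives the pointwise bound.

For $y\in B_1$ the map $x\mapsto x+\theta r(x)y$ is bi-Lipschitz, with Jacobian $1+\theta y\cdot\nabla r\ge1-\theta$. Integrating (2.4) in $x$ gives the last estimate, since $(1+\theta)/(1-\theta)\le1+4\theta$. $\square$

### 2.3. Stability

**Theorem 2.4.** *Let $\lambda_k\in\mathcal C$ and $\operatorname{div}\lambda_k\to f$ in $H^{-1}$. If $f$ is a locally finite signed measure on $\Omega$, then $\operatorname{dist}(\lambda_k,\mathcal M(f))\to0$.*

*Proof.* Arguing by subsequences, we may assume that $\lambda_k\rightharpoonup\lambda\in\mathcal M(f)$. Put $w_k=\lambda_k-\lambda$, and define $G$ and $e$ by means of $\lambda$. Outside $G$ we have $|w_k|^2\le-2\lambda\cdot w_k$, and hence

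$$\int_{\Omega\setminus G}|w_k|\to0.\tag{2.5}$$

Since all fields are bounded, it suffices to show that the $L^1$ distance $d_k$ from $\lambda_k$ to $\mathcal M(f)$ tends to zero.

*Step 1: duality.* For $\sigma\in\mathcal C$ and $\phi\in C_c^\infty(\Omega)$ let

$$\mathcal L_k(\sigma,\phi)=\int_\Omega|\sigma-\lambda_k|+(\lambda-\sigma)\cdot\nabla\phi.$$

This function is affine in $\phi$. In $\sigma$ it is convex and weakly lower semicontinuous on the weakly compact convex set $\mathcal C$. The minimax theorem [19] gives

$$d_k=\min_\sigma\sup_\phi\mathcal L_k=\sup_\phi\min_\sigma\mathcal L_k.$$

Fix $\varepsilon>0$. For each $\phi$ we shall find $\sigma$ with $\mathcal L_k(\sigma,\phi)\le8\varepsilon+o(1)$, where $o(1)\to0$ as $k\to\infty$ uniformly in $\phi$.

Let $\nu=\nabla\phi/|\nabla\phi|$, with $\nu=0$ where $\nabla\phi=0$. Then $\mathcal L_k(\nu,\phi)\le2|\Omega|-\int e(\nabla\phi)$. We may therefore assume that $\int e(\nabla\phi)\le2|\Omega|$. Let $L$ and $h$ be given by Lemma 2.2.

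*Step 2: reduction to a bounded function.* Let $f=f^a+f^s$ be the Lebesgue decomposition. Choose a compact set $Q\subset\Omega$ with $|\Omega\setminus Q|\le\varepsilon$ and $|f^s|(Q)=0$. Then choose an open set $O$ with $Q\subset O\Subset\Omega$ and $L|f^s|(O)\le\varepsilon$. Take $\zeta\in C_c^\infty(O)$ and $\zeta_1\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $\zeta=1$ on $Q$ and $\zeta_1=1$ on $O$. None of these objects depends on $\phi$ or $k$. Put

$$v=\zeta h(\phi),\qquad\omega=\zeta h'(\phi),\qquad b=h(\phi)\nabla\zeta.$$

Then $\nabla v=\omega\nabla\phi+b$, $0\le\omega\le1$ and $|b|\le\beta:=L\|\nabla\zeta\|_\infty$. Moreover

$$\int\zeta_1|\nabla h(\phi)|=\int\zeta_1h'(\phi)e(\nabla\phi)+\int\zeta_1\lambda\cdot\nabla h(\phi)\le2|\Omega|+L\int|\nabla\zeta_1|+L\int\zeta_1\,d|f|.$$

Thus $\zeta_1h(\phi)$ is bounded in $W^{1,1}\cap L^\infty$ independently of $\phi$. Consequently $\int|\nabla v|\le K$ for a fixed $K$. By Rellich's theorem, $b$ ranges over a fixed precompact subset of $H$.

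*Step 3: reduction to a Lipschitz function.* Apply Lemma 2.3 to $v$, with $\theta$ such that $4\theta K\le\varepsilon$. Choose $t$, independently of $\phi$, so large that $\psi$ has compact support in $O$ and

$$(2+4\beta)|E|\le\varepsilon,\qquad L\int_{E\cap O}|f^a|\le\varepsilon.$$

Both $\psi$ and $v$ take values in $[0,L]$, and they agree outside $E$. Hence

$$\int_\Omega e(\nabla\psi)-e(\nabla v)=\int|\nabla\psi|-\int|\nabla v|+\int(\psi-v)\,df\le3\varepsilon.\tag{2.6}$$

*Step 4: choice of $\sigma$.* Replace $E$ by $E\cap\Omega$ and define $\sigma\in\mathcal C$ by

$$\sigma=(1-\omega)\lambda+\omega\lambda_k\ \text{ on }\Omega\setminus E,\qquad\sigma=(1-\omega)\lambda+\omega\nu\ \text{ on }E.$$

On $\Omega\setminus E$ the integrand of $\mathcal L_k$ equals $(1-\omega)|w_k|+w_k\cdot(b-\nabla\psi)$ almost everywhere. On $E$ it is at most

$$2-e(\nabla v-b)\le2+2\beta-e(\nabla v).$$

Since $|\lambda_k|\le1$, we also have $w_k\cdot(\nabla\psi-b)\le e(\nabla\psi)+2\beta$. Adding these estimates, and using $\nabla\psi=\nabla v$ a.e. outside $E$, we obtain

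$$\mathcal L_k(\sigma,\phi)\le\int_\Omega(1-\omega)|w_k|+(2+4\beta)|E|+\int_\Omega\big(e(\nabla\psi)-e(\nabla v)\big)+(w_k,b)-(w_k,\nabla\psi).$$

By Lemma 2.2 and (2.5) the first term is at most $4\varepsilon+o(1)$. The next two are together at most $4\varepsilon$, by Step 3. The fourth is $o(1)$, because $w_k\rightharpoonup0$ and $b$ lies in a precompact set. The last is $o(1)$, because $\operatorname{div}w_k\to0$ in $H^{-1}$ and $\psi$ is bounded in $H_0^1(\Omega)$. Hence $\limsup d_k\le8\varepsilon$. $\square$

Together with (2.2) and Lemma 2.1 this gives the following statement.

**Corollary 2.5.** *Let $z\in L^2(\Omega)$ and $\mu\ge0$. If $\lambda_k\in\mathcal C$ and $\|u(\lambda_k)-\bar u\|_\mu\to0$, then $\operatorname{dist}(\lambda_k,\mathcal M)\to0$. This holds in particular for every minimizing sequence of (2.1).*

**Remark 2.6.** The corollary is not a compactness statement. If $d\ge2$, $z\in L^2(\Omega)$ and the multiplier is not unique, then $\mathcal M$ is not compact.

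Indeed, the midpoint $\lambda$ of two different multipliers satisfies $|\lambda|\le1-\delta$ on a set $D$ of positive measure, for some $\delta>0$. The fields $\lambda+(0,\delta1_D\sin kx_1,0,\dots,0)$ belong to $\mathcal C$ and have no convergent subsequence. Their divergences tend to $f$ in $H^{-1}$, as one sees by approximating $1_D$ in $L^2$ by smooth functions. By Theorem 2.4 they approach $\mathcal M$.

**Remark 2.7.** Theorem 2.4 fails, even for smooth $f$, if the unit ball is replaced by the square $[-1,1]^2$ of the anisotropic total variation.

Let $\Omega=(0,1)^2$. Take $\alpha\in C_c^\infty(0,1)$ with $\alpha\ge0$, $\alpha'>0$ on $(\frac18,\frac14)$ and $\alpha=1$ on $[\frac14,\frac34]$, and such that $\alpha'\ge0$ on $(0,\frac12)$ and $\alpha'\le0$ on $(\frac12,1)$. Take a smooth $\beta$ with $|\beta|\le1$, $\beta\alpha'=|\alpha'|$ and $\beta=0$ on $(\frac38,\frac58)$. Put $\lambda=(\beta(x_1),\beta(x_2))$ and $f=\operatorname{div}\lambda$.

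Testing with $\alpha(x_1)\alpha(x_2)$ shows that every field $\sigma$ with values in the square and divergence $f$ has $\sigma_1=1$ on $R=(\frac18,\frac14)\times(\frac38,\frac58)$. Hence $\partial_2\sigma_2=0$ on $R$. For $0\ne\gamma\in C_c^\infty(R)$ with $|\gamma|\le1$, the fields $\lambda+(0,\gamma\sin kx_1)$ stay away from all such $\sigma$, although their divergences tend to $f$ in $H^{-1}$. We do not know whether the iterates converge in norm in the anisotropic case.

## 3. First order algorithms

### 3.1. Uzawa algorithm and augmented Lagrangian method

Let $\lambda_0\in\mathcal C$ and $u_k=u(\lambda_k)$. The Uzawa algorithm is

$$\lambda_{k+1}=P(\lambda_k+c\nabla u_k),\qquad0<c<2\mu/g.\tag{3.1}$$

The first order augmented Lagrangian method is

$$\lambda_{k+1}=\arg\min_{\lambda\in\mathcal C}\Big(\Phi(\lambda)+\frac1{2c}\|\lambda-\lambda_k\|^2\Big),\qquad c>0.\tag{3.2}$$

For $\mu>0$, (3.2) is the implicit scheme $\lambda_{k+1}=P(\lambda_k+c\nabla u_{k+1})$ of [13]. The form (3.2) is meaningful for $\mu=0$ as well. The next lemma is the classical convergence result. For $\mu>0$ it holds for all $z\in H^{-1}$.

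**Lemma 3.1.** *For both methods $\|\lambda_k-\sigma\|$ is nonincreasing for every $\sigma\in\mathcal M$, and $\|u_k-\bar u\|_\mu\to0$.*

*Proof.* For (3.1) we use $\sigma=P(\sigma+c\nabla\bar u)$ and (2.3) to obtain

$$\|\lambda_{k+1}-\sigma\|^2\le\|(I-cS)(\lambda_k-\sigma)\|^2\le\|\lambda_k-\sigma\|^2-\frac cg\Big(2-\frac{cg}\mu\Big)\|u_k-\bar u\|_\mu^2.$$

For (3.2), strong convexity of the minimized functional gives

$$\|\lambda_{k+1}-\sigma\|^2\le\|\lambda_k-\sigma\|^2-2c(\Phi(\lambda_{k+1})-\min\Phi).$$

Summation over $k$ and (2.2) complete the proof. $\square$

**Theorem 3.2.** *Let $z\in L^2(\Omega)$. The iterates of (3.1) for $\mu>0$, and those of (3.2) for $\mu\ge0$, converge in the norm of $H$ to a multiplier $\lambda^*\in\mathcal M$.*

*Proof.* By Lemma 3.1, $\|\lambda_l-\lambda_k\|\le2\operatorname{dist}(\lambda_k,\mathcal M)$ for $l\ge k$. The right side tends to zero by Corollary 2.5, and $\mathcal M$ is closed. $\square$

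Thus the test of [13] is asymptotically correct wherever the limit pair is strictly complementary.

**Corollary 3.3.** *In the setting of Theorem 3.2 let $\mu>0$ and $J_k=\{|\lambda_k+c\nabla u_k|\le1\}$. Then*

$$\big|\{|\lambda^*|<1\}\setminus J_k\big|+\big|J_k\cap\{\nabla\bar u\ne0\}\big|\to0.$$

*Proof.* The fields $\lambda_k+c\nabla u_k$ converge in measure to $\lambda^*+c\nabla\bar u$. By (1.2) this field has length less than one on $\{|\lambda^*|<1\}$ and greater than one on $\{\nabla\bar u\ne0\}$. $\square$

### 3.2. Accelerated and alternating direction methods

Let $\mu>0$. FISTA, with $0<c\le\mu/g$, $\eta_1=\lambda_0$ and $t_1=1$, reads

$$\lambda_k=P(\eta_k+c\nabla u(\eta_k)),\quad t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\quad\eta_{k+1}=\lambda_k+\frac{t_k-1}{t_{k+1}}(\lambda_k-\lambda_{k-1}).\tag{3.3}$$

The alternating direction method [9], with $c>0$ and $p_0\in H$, reads

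$$\begin{gathered}u_{k+1}=u\big(\lambda_k+c(\nabla u_{k+1}-p_k)\big),\qquad\lambda_{k+1}=P(\lambda_k+c\nabla u_{k+1}),\\ p_{k+1}=\nabla u_{k+1}+(\lambda_k-\lambda_{k+1})/c.\end{gathered}\tag{3.4}$$

Its first relation is a linear elliptic equation for $u_{k+1}$.

**Theorem 3.4.** *Let $z\in L^2(\Omega)$ and $\mu>0$. For both (3.3) and (3.4), $\lambda_k$ converges in norm to an element of $\mathcal M$.*

*Proof.* Consider (3.3), and put $y_k=t_k\lambda_k-(t_k-1)\lambda_{k-1}$. By [3, Lemma 4.1], whose proof is valid in Hilbert space (see also [4]), the quantity

$$\mathcal E_k(\sigma)=\|y_k-\sigma\|^2+2ct_k^2(\Phi(\lambda_k)-\min\Phi)$$

is nonincreasing for every $\sigma\in\mathcal M$. Denote its limit by $\mathcal E(\sigma)$. Since $t_k\to\infty$, the sequence $\lambda_k$ is minimizing, and so $\operatorname{dist}(\lambda_k,\mathcal M)\to0$. From $t_k^2-t_k=t_{k-1}^2$ we obtain

$$\lambda_k=t_k^{-2}\sum_{j\le k}t_jy_j,\qquad\sum_{j\le k}t_j=t_k^2.$$

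Let $\lambda^*\in\mathcal M$ be a weak cluster point of $\lambda_k$. As in [4, 15] we subtract two energies:

$$2(y_k-\lambda^*,\sigma-\lambda^*)=\mathcal E_k(\lambda^*)-\mathcal E_k(\sigma)+\|\sigma-\lambda^*\|^2.$$

The right side converges. The averages $2(\lambda_k-\lambda^*,\sigma-\lambda^*)$ have the same limit, which must therefore be zero. Since $\mathcal E_k(\sigma)\ge\mathcal E(\sigma)$, the left side is at most $\mathcal E_k(\lambda^*)-\mathcal E(\lambda^*)$, whatever $\sigma$ is. Averaging gives

$$\sup_{\sigma\in\mathcal M}(\lambda_k-\lambda^*,\sigma-\lambda^*)\to0.$$

Taking for $\sigma$ the projection of $\lambda_k$ onto $\mathcal M$, we conclude that $\|\lambda_k-\lambda^*\|\to0$.

Now consider (3.4). Let $k\ge1$ and $\sigma\in\mathcal M$, and put

$$\pi_k=c(p_k-\nabla\bar u),\qquad\delta_k=c\nabla(u_{k+1}-\bar u),\qquad y_k=\lambda_k+\pi_k.$$

Then $y_{k+1}=\lambda_k+\delta_k$. The fields $p_k$ and $\nabla\bar u$ are normal to $\mathcal C$ at $\lambda_k$ and $\sigma$ respectively, so $(\lambda_k-\sigma,\pi_k)\ge0$. By (2.3),

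$$\begin{aligned}\|y_k-\sigma\|^2-\|y_{k+1}-\sigma\|^2-\|\delta_k-\pi_k\|^2&=2(\lambda_k-\sigma,\pi_k)-2(\lambda_k+\delta_k-\pi_k-\sigma,\delta_k)\\&\ge\frac{2c}g\|u_{k+1}-\bar u\|_\mu^2.\end{aligned}$$

Hence $\delta_k\to0$, $\pi_k\to0$, and $u(\lambda_k)\to\bar u$ in $H_0^1(\Omega)$. Corollary 2.5 gives $\operatorname{dist}(y_k,\mathcal M)\to0$. The argument of Theorem 3.2 now applies to $y_k$, and $\lambda_k$ has the same limit. $\square$

## 4. Failure of norm convergence for rough data

In this section $d=2$ and $\mu>0$. We fix one of the methods (3.1), (3.2), its parameter $c$, and $\lambda_0=0$.

For $a\in\mathcal C$ consider the datum $z=-g\operatorname{div}a\in H^{-1}$, the fit term in (1.1) being read as $\frac12\|u\|^2-\langle z,u\rangle$. Then $\bar u=0$ and $\mathcal M=a+W(a)$, where

$$W(a)=\{w\in H:\operatorname{div}w=0,\ a+w\in\mathcal C\}.$$

Let $w_k(a)=\lambda_k-a$, which is bounded by 2, and let $V(w,\sigma)=\|w\|^2-2(w,\sigma)$. We use only three properties of the method:

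- **(P1)** $V(w_k(a),\sigma)$ is nonincreasing in $k$ for every $\sigma\in W(a)$.
- **(P2)** All weak cluster points of $w_k(a)$ belong to $W(a)$.
- **(P3)** $\|w_k(a)-w_k(a')\|\le(1+kcg/\mu)\|a-a'\|$.

The first two follow from Lemma 3.1 and (2.2). For the third, note that $\lambda_{k+1}$ is the image of $(I-cS)\lambda_k+cSa$ in (3.1), and of $\lambda_k+cSa$ in (3.2), under a nonexpansive map that does not depend on $a$. In (3.1) we also have $\|I-cS\|\le1$.

Where $a=-n$ with $|n|=1$, every $w\in W(a)$ satisfies $w\cdot n\ge0$. Imposing such conditions on very thin sets hardly affects the early iterates, but it changes the later ones. We use this to turn a divergence free field gradually through a right angle into a rapidly oscillating one, and then repeat the process. The idea of leading an iteration in small steps along quarter circles is taken from Hundal's example [12].

### 4.1. Constraints on thin sets

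A *crack* with normal $n$ is a rectangle which, in Cartesian coordinates with $n=(1,0)$, has the form $R=[t-\tau,t+\tau]\times[0,\ell]$. Its *halo* is its closed $\tau$-neighbourhood. Write $\nabla^\perp=(-\partial_2,\partial_1)$, and let $\chi$ be the Lipschitz function that equals one on $R$ and decreases linearly with the distance from $R$, reaching zero at distance $\tau$.

Suppose that a divergence free field equals a constant $p$ on the halo. We *adapt* it to the crack by subtracting

$$\nabla^\perp\big(\chi\,p_2(x_1-t)\big).$$

The adapted field is divergence free, is unchanged outside the halo, and equals $(p\cdot n)n$ on $R$. In the halo both the adapted field and the correction are bounded by $3|p|$.

**Lemma 4.1.** *Let $O\subset\Omega$ be open, let $\xi$ be locally constant on $O$ with $|\xi|=\frac14$, and let $\varepsilon,\beta>0$. There are finitely many cracks with normals $4\xi$, whose halos are disjoint, lie in $O$ and have total area at most $\beta$, such that*

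$$\int_Ow\cdot\xi\ge-\varepsilon$$

*for every divergence free $w$ with $|w|\le2$ that satisfies $w\cdot\xi\ge0$ on the cracks.*

*Proof.* Cover $O$ up to area $\varepsilon$ by finitely many disjoint closed squares in $O$, with sides parallel or orthogonal to $\xi$. The uncovered part contributes at least $-\varepsilon/2$.

In one square choose coordinates such that $Q=[0,\ell]^2$ and $\xi=(\frac14,0)$. Place cracks of length $\ell$ at $t_i=i\ell/m$, $0\le i\le m$. On $Q$ we have $w=\nabla^\perp\psi$ with $\psi$ Lipschitz with constant 2. The flux

$$F(t)=\psi(t,0)-\psi(t,\ell),$$

which equals $\int_0^\ell w_1(t,x_2)\,dx_2$ for almost every $t$, is Lipschitz with constant 4 and nonnegative at each $t_i$. Hence $F\ge-4\ell/m$ and $\int_Qw\cdot\xi\ge-|Q|/m$. Choose $m\ge2|\Omega|/\varepsilon$, and then $\tau$ sufficiently small. $\square$

### 4.2. Construction of the datum

Put $a_0=(-\frac14,0)$. A triple $(a,v,O)$ is called *admissible with defect $\eta$* if:

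- $a\in\mathcal C$, $v\in W(a)$, $|v|\le\frac34$, and $O\subset\Omega$ is open;
- on $O$ we have $a=a_0$, and $v$ is locally constant with $|v|=\frac14$;
- $|\{v\ne0\}\setminus O|\le\eta$.

**Lemma 4.2.** *Let $(a,v,O)$ be admissible with defect $\eta$, let $k\ge0$ and $0<\varepsilon<1$. There are $\hat k>k$ and an admissible triple $(\hat a,\hat v,\hat O)$ with defect $\varepsilon$ such that*

$$\|\hat a-a\|\le\varepsilon,\qquad\|\hat v\|_{H^{-1}}\le\varepsilon,\qquad V(w_{\hat k}(\hat a),\hat v)\le V(w_k(a),v)+C(\eta+\varepsilon).$$

*The constant $C$ depends only on $|\Omega|$.*

*Proof. Step 1: the oscillating field.* Cover $O$ up to area $\varepsilon/4$ by finitely many disjoint closed squares $Q\subset O$, with sides parallel or orthogonal to $v$. On each square, in coordinates with $v=(\frac14,0)$, let $\psi(x)$ be one quarter of the smaller of the distances from $x_1$ to $\delta\mathbb Z$ and from $x$ to $\partial Q$. Put $\psi=0$ elsewhere, and $v'=\nabla^\perp\psi$.

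The field $v'$ is divergence free, is bounded by $\frac14$ and vanishes outside $O$. For small $\delta$ we have $\|v'\|_{H^{-1}}\le\varepsilon/2$. Moreover there is an open set $O_0\subset O$ with $|O\setminus O_0|\le\varepsilon/2$ on which $v'$ is locally constant, of length $\frac14$ and orthogonal to $v$.

Fix an integer $N\ge1/\varepsilon$ and put $\theta=\pi/(2N)$. For $0\le i\le N$ let

$$\gamma_i=\cos(i\theta)v+\sin(i\theta)v',\qquad\xi_i=-\sin(i\theta)v+\cos(i\theta)v'.$$

These fields are divergence free and bounded by 1. On $O_0$ they are locally constant and of length $\frac14$, and $\gamma_l\cdot\xi_i=\frac1{16}\sin((l-i)\theta)$ there.

*Step 2: the cracks.* Put $a^0=a$ and $k_0=k$. For $i=0,\dots,N-1$ we proceed as follows. Apply Lemma 4.1 to $O_i$, $\xi_i$ and $\varepsilon$, with some $\beta\le\varepsilon^2/(4N^3)$. Define $a^{i+1}=-4\xi_i$ on the new cracks and $a^{i+1}=a^i$ elsewhere. Let $O_{i+1}$ be $O_i$ with the new halos removed. By (P3), $\beta$ can be taken so small that

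$$\|w_{k_i}(a^{i+1})-w_{k_i}(a^i)\|\le\varepsilon/N.\tag{4.1}$$

Every $w\in W(a^{i+1})$ satisfies $w\cdot\xi_i\ge0$ on the new cracks. By Lemma 4.1 and (P2), there is $k_{i+1}>k_i$ such that $w^{i+1}:=w_{k_{i+1}}(a^{i+1})$ satisfies $\int_{O_i}w^{i+1}\cdot\xi_i\ge-2\varepsilon$. Outside $O_i$ the field $\xi_i$ vanishes except on a set of area at most $\eta+\varepsilon$. Hence

$$(w^{i+1},\xi_i)\ge-4(\eta+\varepsilon).\tag{4.2}$$

*Step 3: comparison fields.* For $l\ge i$ let $\sigma_l^i$ be $\gamma_l$ adapted to all cracks of the stages $0,\dots,i$. Their halos are disjoint and have total area at most $\varepsilon^2/(4N^2)$. Therefore

$$\|\sigma_l^i-\gamma_l\|\le\varepsilon/(2N).\tag{4.3}$$

We claim that $\sigma_l^i\in W(a^{i+1})$. The field is divergence free, and the pointwise bound holds in each of three regions:

- Outside $O$ we have $a^{i+1}+\sigma_l^i=a+\cos(l\theta)v$, a convex combination of $a$ and $a+v$.
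- In $O$, outside the cracks, we have $|a^{i+1}|=\frac14$ and $|\sigma_l^i|\le\frac34$.
- On a crack of stage $m\le i$ with normal $n$, we have $a^{i+1}=-n$ and $\sigma_l^i=\frac14\sin((l-m)\theta)n$, where the sine is nonnegative.

*Step 4: the estimate.* Let $w^0=w_k(a)$. By (P1) for the datum $a^{i+1}$,

$$V(w^{i+1},\sigma_i^i)\le V(w_{k_i}(a^{i+1}),\sigma_i^i).$$

With (4.1) and (4.3) this gives

$$V(w^{i+1},\gamma_i)\le V(w^i,\gamma_i)+C\varepsilon/N.$$

Since $\gamma_{i+1}=\cos\theta\,\gamma_i+\sin\theta\,\xi_i$, it follows from (4.2) that

$$V(w^{i+1},\gamma_{i+1})\le V(w^{i+1},\gamma_i)+C\theta^2+C\theta(\eta+\varepsilon).$$

We sum over $i$ and use $\gamma_0=v$, $\gamma_N=v'$ and $N\theta^2\le C\varepsilon$. The result is

$$V(w^N,v')\le V(w_k(a),v)+C(\eta+\varepsilon).$$

Finally put $\hat a=a^N$, $\hat v=\sigma_N^{N-1}$, $\hat O=O_N$ and $\hat k=k_N$. The field $\hat v$ vanishes outside $O$, and $|O\setminus O_N|\le\varepsilon$. So the triple is admissible with defect $\varepsilon$. The three inequalities follow from the bound on the area of the halos, from Step 1 and from (4.3). $\square$

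**Theorem 4.3.** *Let $\Omega\subset\mathbb R^2$ be nonempty, bounded and open, and let $\mu>0$. For each of the methods (3.1), (3.2) and each admissible $c$, there is $z\in H^{-1}(\Omega)$ such that the sequence $\lambda_k$ started at $\lambda_0=0$ has no subsequence that converges in norm.*

*Proof.* The triple $(a_0,v_0,\Omega)$ with $v_0=-a_0$ is admissible with defect zero. With $k_0=0$ we have $w_{k_0}(a_0)=v_0$, and so $V(w_{k_0}(a_0),v_0)=-|\Omega|/16$.

Apply Lemma 4.2 repeatedly, with numbers $\varepsilon_j$ chosen so that

$$(1+k_j)\varepsilon_j\le2^{-j-1},\qquad2C\sum_j\varepsilon_j\le|\Omega|/32.$$

This produces fields $a_j$, $v_j$ and increasing indices $k_j$ with $V(w_{k_j}(a_j),v_j)\le-|\Omega|/32$. In particular

$$(w_{k_j}(a_j),v_j)\ge|\Omega|/64.$$

The $a_j$ converge to some $a\in\mathcal C$, and $(1+k_j)\|a-a_j\|\le2^{-j}$. Take $z=-g\operatorname{div}a$. By (P3),

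$$\liminf_{j\to\infty}\,(w_{k_j}(a),v_j)\ge|\Omega|/64.$$

The fields $v_j$ are bounded and tend to zero in $H^{-1}$, so they converge weakly to zero in $H$. Hence $w_k(a)$ does not converge in norm.

If a subsequence of $\lambda_k$ converged in norm, its limit would lie in $\mathcal M$ by (P2). By Lemma 3.1 the whole sequence would then converge, which has just been excluded. $\square$

**Remark 4.4.** Each $\operatorname{div}a_j$ is a finite measure. For the data $-g\operatorname{div}a_j$ the iterates therefore converge in norm, by Theorem 2.4 and Lemma 3.1. Convergence is lost only in the limit, where the divergence ceases to be a measure. In particular, that hypothesis cannot be removed from Theorem 2.4.
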